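\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{palatino,amsmath,amssymb,amsthm,enumitem,cite,hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\new}{new}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\EA}{\mathrm{EA}}
\newcommand{\bip}{\mathrm{bip}}
\allowdisplaybreaks

\title{Entanglement Cannot Increase the Sum Degrees of Freedom of a CoMP Broadcast Channel with Fast Fading and No CSIT, Whatever Its Connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

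\begin{document}
\maketitle

\begin{abstract}
Yao and Jafar showed that non-signaling assistance can multiply the degrees of freedom (DoF) of a $K$-user coordinated multipoint broadcast channel (CoMP BC) by $K$, and asked how much of this gain quantum entanglement can recover. We prove that it recovers none of the sum-DoF gain. In their model, cooperating antennas serve $K$ single-antenna receivers over a fixed connectivity pattern. The non-zero channel coefficients fade independently in every channel use and are known only to the receivers. For every connectivity pattern, arbitrary multipartite entanglement adds at most $O(1)$ bits to the sum-capacity of the finite-field model, uniformly in the field size, and at most $O(\log\log P)$ bits in the real Gaussian model with power $P$.

We also characterize the classical DoF region for every connectivity pattern, in terms of almost entropic functions, and show that bipartite entanglement between all pairs of parties leaves this whole region unchanged. For multipartite entanglement, weighted sums of DoF remain open. The characterization implies that orthogonal scheduling is always within a factor $1+\ln K$ of the sum-DoF, and that membership in the DoF region is undecidable. The logarithm is necessary: on a long ring where each receiver hears $D$ consecutive antennas, the DoF per user are of order $(\log D)/D$, against at most $2/(D+1)$ for scheduling. Beyond the CoMP BC, the same method shows that entanglement does not enlarge the capacity region of any index coding problem.
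\end{abstract}

\section{Introduction}
A shared nonlocal resource cannot carry a message by itself, yet it can change what a network is able to carry. Non-signaling (NS) correlations form the largest class of such resources, while quantum entanglement provides those that can actually be built. A large NS gain in a natural network therefore raises a practical question: \emph{does any of the gain survive when only entanglement is available?}

\subsection{Assisted Capacity Gains in Prior Works}
Entanglement does not increase the capacity of a classical point-to-point channel \cite{BSST}, or of a broadcast channel (BC) when only the receivers share it \cite{PDB,FF}. It does help in some multiple access channels \cite{Leditzky}. With causal channel state information at the transmitter (CSIT) it helps even a single user \cite{YJcausal}, and the gains can be unbounded with several users \cite{YJexp}. Under NS assistance, the capacity regions of the BC and the multiple access channel are now known \cite{YJbc,YJmac}.

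Our starting point is the work of Yao and Jafar \cite{YJ} on the coordinated multipoint (CoMP) BC, whose transmitter knows which links exist but not their fading coefficients. For tree-like connectivity they found both the classical and the NS-assisted degrees of freedom (DoF), and showed that bipartite NS boxes can multiply the sum-DoF by the number of users $K$. Their work leaves two questions, the first of which they pose explicitly.
\begin{enumerate}
\item[Q1.] What part of this gain can be obtained from quantum entanglement?
\item[Q2.] What are the classical DoF when the connectivity is not a tree?
\end{enumerate}
Q2 is the fast-fading case of topological interference management \cite{JafarTIM,NA} with transmitter cooperation, for which Yi and Gesbert \cite{YG} gave inner and outer bounds that meet in special cases. The two questions are linked, since a quantum advantage could lie in any of the topologies whose classical DoF are unknown.

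\subsection{Entanglement Assistance in a Wireless Network}
We treat every connectivity pattern, under both the finite-field and the Gaussian model of \cite{YJ}. Our answer to Q1 (Theorem \ref{thm:sum}) is that no entangled state, of any dimension and shared among any of the parties, increases the sum-DoF. Our answer to Q2 (Theorem \ref{thm:region}) is a formula for the classical DoF region. It says that nothing is lost if each receiver, in each channel use, either decodes everything it hears or ignores that channel use. The same region holds with bipartite entanglement, the quantum counterpart of the boxes that give the $K$-fold gain. We do not settle whether multipartite entanglement can increase a \emph{weighted} sum of DoF.

The formula has concrete consequences. Orthogonal scheduling is within a factor $1+\ln K$ of the sum-DoF (Theorem \ref{thm:tdma}), and a logarithmic gain over scheduling already occurs on a ring (Theorem \ref{thm:ring}). On the other hand, membership in the exact region is undecidable (Theorem \ref{thm:undec}). Outside the CoMP BC, entanglement does not help in index coding (Theorem \ref{thm:index}).

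The classical region depends on non-Shannon information inequalities, and these can fail for quantum entropies \cite{Sun,Fanizza}. So we cannot simply repeat a classical converse with the entangled systems in the conditioning. Instead we extract a classical code from a quantum one, in two steps. The first is a counterpart of the Aligned Images bound \cite{DJ} that acts on decoders rather than on input distributions. It is an operator inequality, so it holds for every quantum state. The second step replaces the entangled state of the receivers by a product state.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, and $\log$ is to base $2$. For a vector $a$ and an index set $S$, $a(S)=\sum_{i\in S}a_i$. For a measure $\mu$ and a function $\psi$, $\mu\psi=\int\psi\,d\mu$. Operators are ordered by positive semidefiniteness. The constant $C_0$ may change from line to line. Both $C_0$ and the constants in $O(\cdot)$ depend only on the parameters $K,B,c,f_{\max}$ defined below.

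\section{Problem Formulation}
\subsection{CoMP BC: $\F_q$ model and Gaussian model}\label{sec:model}
A transmitter with $B$ antennas serves receivers Rx-$1,\dots,$ Rx-$K$. The connectivity matrix ${\bf M}\in\{0,*\}^{K\times B}$ is known to everyone. Rx-$k$ hears the non-empty set of antennas $\cN_k=\{j:M_{kj}=*\}$. In channel use $\tau$ it observes its coefficients $(G^{(\tau)}_{kj})_{j\in\cN_k}$ and
\begin{align}
Y_k^{(\tau)}=\sum_{j\in\cN_k}G_{kj}^{(\tau)}X_j^{(\tau)}+Z_k^{(\tau)}.
\end{align}
The coefficients are i.i.d.\ over $k,j,\tau$ and unknown to the transmitter. As in \cite{YJ}, there are two models.
\begin{itemize}
\item \emph{$\F_q$ model.} The input alphabet is $\cX=\F_q$, the coefficients are uniform on $\F_q^\times=\F_q\setminus\{0\}$, and there is no noise. We set $\Lambda=\log q$.
\item \emph{Gaussian model.} Here $\cX=\mathbb{R}$ and the noise is i.i.d.\ standard Gaussian. The coefficients satisfy $1/c\le|G|\le c$ and have a density bounded by $f_{\max}$. The expected input energy over $n$ channel uses is at most $nP$. We set $\Lambda=\frac12\log P$ and take $P$ large.
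\end{itemize}

\subsection{Classical and entanglement-assisted coding schemes}\label{sec:codes}
The message tuple $W=(W_1,\dots,W_K)$ is uniform on $\cM=\cM_1\times\dots\times\cM_K$, and Rx-$k$ wants $W_k$.

In an \emph{entanglement-assisted} (EA) scheme of length $n$, the transmitter and the receivers share an arbitrary $(K+1)$-partite state. Rx-$k$ holds a Hilbert space $\cH_k$ of arbitrary finite dimension. Given $W=w$, the transmitter performs a measurement with finitely many outcomes $x\in\cX^{Bn}$ and sends the outcome. Given its observations $\bar y$, Rx-$k$ performs a measurement $(\Pi^k_{w_k}(\bar y))_{w_k\in\cM_k}$ and outputs the result.

Let $\rho_{w,x}\ge0$ be the state of the receivers on the event that the message tuple is $w$ and the input is $x$, scaled so that its trace is the probability of this event. Let $\sigma$ be the initial state of the receivers on $\bigotimes_k\cH_k$. The transmitter's measurement does not change this marginal, so
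\begin{align}\label{eq:ns}
\sum_x\rho_{w,x}=\frac{\sigma}{|\cM|}\qquad\text{for every }w\in\cM.
\end{align}

A scheme uses \emph{bipartite} entanglement if the shared state is a tensor product of states each held by two parties. Unlimited classical randomness may also be shared by all parties. A \emph{classical} scheme uses only the shared randomness.

A rate tuple is achievable if there are schemes with $\liminf_n\frac1n\log|\cM_k|\ge R_k$ for all $k$ and with vanishing error probabilities. The DoF region is the closure of the set of limits of achievable tuples $(R_k/\Lambda)_k$ as $\Lambda\to\infty$. The three classes of schemes give regions $\cD\subseteq\cD^{\bip}\subseteq\cD^{\EA}$. The classical and EA sum-capacities are $C_\Sigma$ and $C_\Sigma^{\EA}$, and the sum-DoF values are $d_\Sigma$ and $d_\Sigma^{\EA}$.

\begin{remark}
Tensor products of separable infinite-dimensional spaces give the same capacities. Each receiver can truncate its own system to a large finite dimension, which changes the error probabilities by arbitrarily little.
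\end{remark}

\subsection{Almost entropic functions}
A function $h$ on the subsets of a finite set $E$ is \emph{almost entropic} if it is a limit of functions $F\mapsto H(\xi_F)$, where $(\xi_e)_{e\in E}$ are finitely valued random variables. We write $h(F\mid F')=h(F\cup F')-h(F')$. Two known facts are needed.
\begin{enumerate}[align=left]
\item[Fact 1:] Almost entropic functions are monotone and submodular, and form a closed convex cone \cite{ZY}. In particular, $h(\cdot\mid F')$ is almost entropic whenever $h$ is.
\item[Fact 2:] Let $h$ be almost entropic, $F_0\subseteq E$ and $e\ge0$. Extend $h$ to a new element $z$ by $h(F\cup\{z\})=\min\{h(F)+e,\,h(F\cup F_0)\}$. Then the extension is almost entropic (Mat\'u\v{s} \cite{Matus}; see also \cite[Thm.~9]{Csirmaz}).
\end{enumerate}

\section{Results}
\subsection{General Connectivity: Sum-DoF with Arbitrary Entanglement}
\begin{theorem}[No sum-DoF gain]\label{thm:sum}
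For every connectivity matrix ${\bf M}$, under both models of Section \ref{sec:model},
\begin{align}
d_\Sigma^{\EA}=d_\Sigma.
\end{align}
More precisely, $C^{\EA}_\Sigma-C_\Sigma$ is $O(1)$ in the $\F_q$ model and $O(\log\log P)$ in the Gaussian model.
\end{theorem}

The proof is completed in Appendix \ref{app:converse}. Applied to a sub-network, the theorem also covers the sum of the DoF of any subset of receivers. Hence $\cD^{\EA}=\cD$ whenever $\cD$ is described by bounds on such sums, as it is for the tree networks of \cite{YJ}.

We isolate here the step that removes multipartite entanglement. For $\rho\ge0$ and Hermitian $L$, let
\begin{align}
Q_\rho(L)=\tr(\rho^{1/2}L\rho^{1/2}L)=\|\rho^{1/4}L\rho^{1/4}\|_2^2.
\end{align}
This is a non-negative quadratic form in $L$. It satisfies
\begin{align}
(\tr\rho L)^2&\le\tr(\rho)\,Q_\rho(L),\qquad Q_\rho(L)\le\tr\rho L^2,\label{eq:Qcs}\\
Q_\rho(L)+Q_{\rho'}(L)&\le Q_{\rho+\rho'}(L).\label{eq:Qwy}
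\end{align}
Both bounds in \eqref{eq:Qcs} are the Cauchy--Schwarz inequality. Bound \eqref{eq:Qwy} holds because $Q_\rho(L)$ is homogeneous of degree one in $\rho$ and, by the Wigner--Yanase theorem \cite{WY}, concave in $\rho$. In particular, $Q_\rho(L)$ is monotone in $\rho$.

\begin{lemma}[Product states suffice]\label{lem:product}
Let $L_s=\bigotimes_kL_s^k$ be countably many tensor products of Hermitian operators on a finite-dimensional space $\cH=\bigotimes_k\cH_k$, with $\sum_sL_s^2$ convergent. For every state $\sigma$ on $\cH$,
\begin{align}
\sum_sQ_\sigma(L_s)\le\gamma\triangleq\max_{\varphi}\sum_s\|L_s\varphi\|^2,
\end{align}
where the maximum is over unit product vectors $\varphi=\varphi_1\otimes\dots\otimes\varphi_K$.
\end{lemma}
\begin{proof}
Let $\Phi(A)=\sum_sL_sAL_s$. This map is positive and is self-adjoint for the trace inner product. It sends a non-negative combination of pure product states to another one, and multiplies its trace by at most $\gamma$. The identity $I$ is such a combination, so $\tr\Phi^N(I)\le\gamma^N\dim\cH$ for all $N$.

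The operator $A=\sigma^{1/2}$ satisfies $\tr A^2=1$ and $0\le A\le I$. For even $N$, the spectral theorem for $\Phi$ and Jensen's inequality give
\begin{align}
\big(\tr A\Phi(A)\big)^N\le\tr A\Phi^N(A)\le\tr\Phi^N(I)\le\gamma^N\dim\cH.
\end{align}
Take $N$-th roots and let $N\to\infty$.
\end{proof}

Replacing a state by the maximally mixed state, at the price of its dimension, is a familiar device (see, e.g., \cite{Aaronson}). Here that price is paid once for $N$ rounds, so it vanishes in the limit.

\subsection{General Connectivity: The DoF Region}
A \emph{type} is a subset $U\subseteq[K]$, to be thought of as the set of receivers that listen during a channel use. Let $\cU_k$ be the set of types that contain $k$. For $S\subseteq[K]$ and $\cA\subseteq\cU_k$, define
\begin{align}
E_k=\cN_k\times\cU_k,\qquad E_k^{\cA}=\cN_k\times(\cU_k\setminus\cA),\qquad E_S=\bigcup_{k\in S}E_k,\qquad E=E_{[K]}.
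\end{align}
The element $(j,U)$ stands for everything that antenna $j$ sends during channel uses of type $U$.

\begin{definition}\label{def:region}
$\cD^*({\bf M})$ is the set of $d\in\mathbb{R}_+^K$ for which there exist a probability vector $(\alpha_U)_{U\subseteq[K]}$ and an almost entropic function $h$ on $E$ such that
\begin{align}
h(E_k\mid E_k^{\cA})&\le\alpha(\cA)&&\text{for all }k\in[K],\ \cA\subseteq\cU_k,\label{eq:dec}\\
d(S)&\le h(E_S)&&\text{for all }S\subseteq[K].\label{eq:rate}
\end{align}
\end{definition}
This set is compact, since \eqref{eq:dec} gives $h(E)\le K$.

\begin{theorem}[DoF region]\label{thm:region}
For every connectivity matrix ${\bf M}$, under both models of Section \ref{sec:model},
\begin{align}
\cD=\cD^{\bip}=\cD^*({\bf M}).
\end{align}
\end{theorem}
Achievability is proved in Appendix \ref{app:ach}, and the converse in Appendices \ref{app:ais} and \ref{app:converse}. Two comments may help in reading the formula.
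\begin{enumerate}
\item A fraction $\alpha_U$ of the time has type $U$. Condition \eqref{eq:dec} is the Slepian--Wolf condition for Rx-$k$ to recover all the antenna signals that it hears while listening. Once it does so, the network is a deterministic BC, whose rate region is \eqref{eq:rate}.
\item The formula involves no block length, field or fading density. In particular, the finite-field model predicts the classical Gaussian DoF region exactly, for every topology.
\end{enumerate}

\subsection{CoMP BC: The Gain over Orthogonal Scheduling}
Let $\nu({\bf M})$ be the largest size of a set of receivers in which each member hears an antenna that no other member hears. Orthogonal scheduling (TDMA) serves such a set in each channel use, so its sum-DoF value is $\nu({\bf M})$.

\begin{theorem}[TDMA is optimal up to a logarithm]\label{thm:tdma}
For every ${\bf M}$, under both models, with $\nu=\nu({\bf M})$,
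\begin{align}
\nu\le d_\Sigma=d^{\EA}_\Sigma\le\nu\left(1+\ln\frac K\nu\right).
\end{align}
\end{theorem}
\begin{proof}
Let $(d,\alpha,h)$ satisfy Definition \ref{def:region}, and let $\pi$ be an ordering of a set $S\subseteq[K]$. Call $k\in U\cap S$ \emph{new in $U$} if it hears an antenna that no earlier member of $U\cap S$ hears. Let $\new(U,\pi)$ count these receivers.

If $\cA$ is the set of types in which $k$ is new, then $E_k^{\cA}$ lies in the union of the sets $E_l$ with $l$ earlier than $k$. By \eqref{eq:dec} and submodularity, the conditional value of $h$ on $E_k$ given that union is at most $\alpha(\cA)$. The chain rule gives
\begin{align}\label{eq:order}
d(S)\le h(E_S)\le\sum_U\alpha_U\new(U,\pi).
\end{align}

Take $S=[K]$, choose $\pi$ uniformly, and apply backwards analysis \cite{Seidel}. Given the set of the first $s$ members of $U$, each is equally likely to be the $s$-th. At most $\nu$ of them hear an antenna that the others do not. Hence $\E\new(U,\pi)\le\sum_{s=1}^K\min(1,\nu/s)\le\nu(1+\ln(K/\nu))$. Theorems \ref{thm:sum} and \ref{thm:region} complete the proof.
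\end{proof}

The logarithm is attained in a standard one-dimensional topology. The \emph{ring network} with parameters $K>D\ge2$ has $B=K$ and $\cN_k=\{k,k+1,\dots,k+D-1\}$, with indices modulo $K$.

\begin{theorem}[Ring networks]\label{thm:ring}
The ring network has $\nu\le 2K/(D+1)$. Under both models, for every integer $p$ with $2\le2^p\le D$,
\begin{align}
p\left\lfloor\frac{K}{D+2^{p+1}}\right\rfloor\le d_\Sigma=d_\Sigma^{\EA}\le\frac{2K}{D+1}\left(1+\ln\frac{D+1}{2}\right).
\end{align}
\end{theorem}

Take $2^p\approx D/\log D$ and let $D$ and $K/D$ grow. The DoF per user then lie between $(1-o(1))(\log D)/D$ and $(2\ln2+o(1))(\log D)/D$. In the $\F_q$ model, the triangle-number bound of \cite{YJ} gives an NS-assisted sum-DoF of at least $K-D+1$. So classical coding gains a factor of order $\log D$ over scheduling, NS assistance gains a further factor of order $D/\log D$, and entanglement gains nothing.

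\begin{proof}
Consider a set that attains $\nu$. The bound on $\nu$ is clear if $\nu\le2$. Otherwise, take three cyclically consecutive members $k_1<k_2<k_3$. The middle one has an antenna of its own only if $k_3-k_1\ge D+1$. Summing around the ring gives $2K\ge\nu(D+1)$. The upper bound follows from Theorem \ref{thm:tdma}, since $\nu(1+\ln(K/\nu))$ increases for $\nu\le K$.

For the lower bound we use repetition coding in the spirit of \cite{NA}, with each symbol sent from two antennas. For each position $a$ and each $i\in[p]$, let $z_{a,i}$ be a message symbol for Rx-$a$. Associate with it the interval of receivers $[a,a+2^i)$. There are two transmission patterns.
\begin{itemize}
\item \emph{Left pattern at $a$.} For each $i\in[p]$, antenna $a+2^i-1$ sends $z_{a,i}$. The receivers in $[a,a+2^p)$ listen.
\item \emph{Right pattern at $b$.} For each $i\in[p]$, antenna $b-2^i+D-1$ sends $z_{b-2^i,i}$. The receivers in $[b-2^p,b)$ listen.
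\end{itemize}
Since $2^p\le D$, a listener hears exactly those symbols of its pattern whose intervals contain it.

Suppose every pattern is used once. We claim that each receiver decodes every symbol whose interval contains it, and argue by downward induction on $i$. A receiver in the right half of $[a,a+2^i)$ uses the left pattern at $a$. A receiver in the left half uses the right pattern at $a+2^i$. In either case it hears $z_{a,i}$ together with symbols of longer intervals only. It has already decoded those, and subtracts them.

The left pattern at $a$ and the right pattern at $a+2^{p+1}$ do not reach each other's listeners. Together they reach only receivers in $[a+2-D,\,a+2^{p+1}+D-3]$. Hence $J=\lfloor K/(D+2^{p+1})\rfloor$ such pairs, spaced $D+2^{p+1}$ apart, fit in one channel use. Give each pair its own family of symbols, and run through the $K$ cyclic shifts of this arrangement. This delivers $JKp$ symbols in $K$ channel uses. In the Gaussian model, each symbol is a point-to-point codeword of rate $\Lambda-O(1)$, decoded successively.
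\end{proof}

\subsection{CoMP BC: Complexity of the Region}
The next theorem shows that Definition \ref{def:region} cannot be replaced by any linear program that is computable from ${\bf M}$.

\begin{theorem}[Undecidability]\label{thm:undec}
From any matroid one can compute a connectivity matrix ${\bf M}$ and a rational tuple $d$ such that $d\in\cD$ if and only if the rank function of the matroid is almost entropic. Consequently, no algorithm decides, given ${\bf M}$ and a rational $d$, whether $d\in\cD$.
\end{theorem}

The first statement is proved in Appendix \ref{app:undec}. It is analogous to the matroid constructions in network coding and index coding \cite{DFZ,ESG}. The additional difficulty is that the code designer also chooses the schedule.

The second statement follows from two known results. Yashfe \cite{Yashfe} proved that no algorithm decides whether an integer-valued set function is almost entropic. From any integer polymatroid one can construct a matroid that is almost entropic exactly when the polymatroid is \cite[Thm.~12]{Csirmaz}.

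\section{Extensions: Communication with Side-information}
Lemma \ref{lem:product} also applies to index coding. A transmitter knows independent uniform messages $W=(W_j)_j\in\cM$, with $|\cM|\ge2$. It broadcasts one of $N$ classical symbols without noise. Rx-$k$ already knows $W_{J_k}$ and wants $W_{j_k}$. Entanglement assistance is defined as in Section \ref{sec:codes}.

\begin{theorem}[Index coding]\label{thm:index}
Suppose that with arbitrary multipartite entanglement and $N$ broadcast symbols, all receivers decode correctly with probability $p>0$. Then there is a classical zero-error code with $\lceil Np^{-2}\ln|\cM|\rceil$ broadcast symbols. In particular, entanglement does not enlarge the capacity region of any index coding problem.
\end{theorem}
\begin{proof}
For $x\in[N]$ let $L_{w,x}=\bigotimes_k\Pi^k_{w_{j_k}}(x,w_{J_k})$, so that $p=\sum_{w,x}\tr\rho_{w,x}L_{w,x}$. There is a product vector $\varphi$ with
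\begin{align}
p^2\le\sum_{w,x}Q_{\rho_{w,x}}(L_{w,x})\le\frac1{|\cM|}\sum_{w,x}Q_\sigma(L_{w,x})\le\frac1{|\cM|}\sum_{w,x}\prod_k\langle\varphi_k,\Pi^k_{w_{j_k}}(x,w_{J_k})\varphi_k\rangle.
\end{align}
The first step uses \eqref{eq:Qcs} and Cauchy--Schwarz. The second uses \eqref{eq:ns} and \eqref{eq:Qwy}. The third uses Lemma \ref{lem:product} and $\Pi^2\le\Pi$.

The factors on the right define randomized classical decoders. Fixing the best $x$ and the best realization of their randomness, we obtain deterministic decoders that need no broadcast symbol and are all correct on a set $\mathcal{C}$ of at least $p^2|\cM|/N$ message tuples.

We finish with the covering argument of \cite{Alon}. Regard each message set as a cyclic group. With $\lceil Np^{-2}\ln|\cM|\rceil$ random translates of $\mathcal{C}$, the expected number of uncovered tuples is less than one. So some choice of that many translates covers $\cM$, and the transmitter announces a translate that contains $W$. For block length $n$ and $p\to1$, the overhead is $O(\log n)$ bits.
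\end{proof}

\section{Conclusion}
In the fast-fading CoMP BC without CSIT, the sum-DoF gain of NS assistance requires correlations beyond quantum theory, whatever the connectivity. Classical transmitter cooperation, by contrast, can gain a logarithmic factor over scheduling, and no more. Three questions remain. Is $\cD^{\EA}=\cD$ for every connectivity when the entanglement is multipartite? What changes under block fading, where Lemma \ref{lem:slot} cannot be applied separately to each channel use? And what is the exact constant in Theorem \ref{thm:ring}?

\appendix
\section{Proof of Theorem \ref{thm:region}: Achievability}\label{app:ach}
Let $\Lambda'=\Lambda$ in the $\F_q$ model and $\Lambda'=\Lambda-\log(c\sqrt{2\pi B})$ in the Gaussian model. We show that the classical capacity region contains $\Lambda'\cD^*({\bf M})$.

Let $(d,\alpha,h)$ satisfy Definition \ref{def:region}, and disregard receivers with $d_k=0$. Multiply $d$, $\alpha$ and $h$ by $1-\epsilon$, and add $\epsilon2^{-K}$ to each $\alpha_U$. Now \eqref{eq:dec} is strict for $\cA\ne\emptyset$. Fix rates $R_k<\Lambda'd_k$. Since $\Lambda'h$ is almost entropic, there are random variables $(\xi_e)_{e\in E}$ with
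\begin{align}\label{eq:strict}
H(\xi_{E_k}\mid\xi_{E_k^{\cA}})<\Lambda'\alpha(\cA),\qquad R(S)<H(\xi_{E_S})\qquad\text{for all non-empty }\cA,S.
\end{align}

\emph{Encoding.} As for the deterministic BC \cite{NIT}, give each sequence $\xi^n_{E_k}$ an independent uniform label in $\cM_k$. The transmitter looks for a typical $\xi^n$ whose $K$ labels equal the messages. Consider the number of such sequences, and group pairs of sequences by the set $S$ of $k$ for which they agree on $E_k$. The ratio of the variance to the squared mean is then at most $\sum_{S\ne\emptyset}2^{-n(H(\xi_{E_S})-R(S)-\delta)}$, where $\delta$ is an arbitrarily small typicality slack. So the search succeeds with high probability.

Reserve $\lfloor\alpha_Un\rfloor$ channel uses for each type $U$. During these, antenna $j$ sends a random codeword indexed by $\xi^n_{(j,U)}$, and is silent if $(j,U)\notin E$. All codeword entries are independent and uniform, on $\F_q$ or on $[-\sqrt{P/B},\sqrt{P/B}]$.

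\emph{Decoding.} Rx-$k$ uses the channel uses of types in $\cU_k$. It finds the most likely typical $\xi^n_{E_k}$ and outputs its label. Consider a competitor that differs from the true sequence exactly in the types of $\cA$. There are at most $2^{n(H(\xi_{E_k}\mid\xi_{E_k^{\cA}})+\delta)}$ of these. In every channel use of a type in $\cA$, the two candidates have independent entries on some antenna in $\cN_k$.

In the $\F_q$ model their outputs therefore agree with probability $1/q=2^{-\Lambda'}$. In the Gaussian model the difference $\zeta$ of their noiseless outputs has density at most $\frac c2\sqrt{B/P}$, so the Bhattacharyya factor is $\E e^{-\zeta^2/8}\le2^{-\Lambda'}$. Given the two candidates, the channel uses are independent. By \eqref{eq:strict} and the union bound, the error probability vanishes. Letting $\epsilon\to0$ completes the proof.\hfill\qed

\section{An Aligned Images Bound for Decoders}\label{app:ais}
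We partition the input alphabet at \emph{levels} $0,1,\dots,m$, with consecutive levels $\beta$ bits apart.
\begin{itemize}
\item In the $\F_q$ model, $m=1$ and $\beta=\log q$. The level-$0$ cells are the singletons, and the only level-$1$ cell is $\F_q$.
\item In the Gaussian model, $m=\lceil\Lambda\rceil$ and $\beta=1$. The level-$i$ cells are the intervals $[2^iu,2^i(u+1))$, $u\in\mathbb{Z}$.
\end{itemize}
In both models $m\beta\le\Lambda+1$. A level-$i$ cell of $\cX^\ell$ is a product of level-$i$ cells.

Consider one channel use at a receiver that hears $\ell$ antennas. Let $\mathsf{P}_x$ be the law of its observation $(Y,G)$ when these antennas send $x\in\cX^\ell$.

\begin{lemma}[One channel use]\label{lem:slot}
To each cell $\Gamma$ of $\cX^\ell$ one can attach a probability measure $\mu_\Gamma$ and countably many finite signed measures $\lambda_{\Gamma,r}$ such that the following hold for all bounded measurable real functions $\psi$.
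\begin{enumerate}[label=(\alph*)]
\item For every $x$ there are reals $\theta_{\Gamma,r}(x)$, not depending on $\psi$, with
\begin{align}
\mathsf{P}_x\psi=\sum_{\Gamma\ni x}\sum_r\theta_{\Gamma,r}(x)\,\lambda_{\Gamma,r}\psi,\qquad\sum_{\Gamma\ni x}\sum_r\theta_{\Gamma,r}(x)^2\le C_0(m+1).
\end{align}
\item For $i\le i'$ and every level-$i'$ cell $\Gamma'$,
\begin{align}
\sum_{\Gamma\subseteq\Gamma'\text{ of level }i}\ \sum_r(\lambda_{\Gamma,r}\psi)^2\le2^{\beta(i'-i)}\,\mu_{\Gamma'}\psi^2.
\end{align}
\end{enumerate}
\end{lemma}

The sum in (b) runs over $2^{\ell\beta(i'-i)}$ cells, but the bound grows only as it would for a single antenna. This saving is where the fading is used. The Fourier estimates behind it are of a standard kind; compare \cite{BS} over finite fields and the $L^2$ theory of projections \cite{Mattila} over the reals.

It suffices to prove (b) with an extra factor $C_0$, because rescaling the $\lambda_{\Gamma,r}$ moves this factor into (a).

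\subsection{Proof of Lemma \ref{lem:slot}: $\F_q$ model}
Let $\mu$ be uniform on $\F_q\times(\F_q^\times)^\ell$. To the level-$1$ cell attach $\mu_\Gamma=\mu$ and the single measure $\lambda_\Gamma=\mu$. To the cell $\{x\}$ attach $\mu_\Gamma=(\mathsf{P}_x+\mu)/2$ and $\lambda_\Gamma=\mathsf{P}_x-\mu$. Then (a) is immediate, and (b) for $i=i'$ follows from Jensen's inequality.

For $i=0$ and $i'=1$, fix a non-trivial additive character $\chi$ and write $\psi(y,g)=\sum_{t\in\F_q}\hat\psi(t,g)\chi(ty)$. Substituting $\xi=tg$ gives
\begin{align}
\mathsf{P}_x\psi-\mu\psi=\frac1{(q-1)^\ell}\sum_{\xi\in(\F_q^\times)^\ell}\chi(\xi\cdot x)\sum_{t\ne0}\hat\psi(t,\xi/t).
\end{align}
By Parseval's identity in $x$ and Cauchy--Schwarz in $t$,
\begin{align}
\sum_x(\mathsf{P}_x\psi-\mu\psi)^2\le\frac{q^\ell(q-1)}{(q-1)^{2\ell}}\sum_{t,g}|\hat\psi(t,g)|^2=\frac{q^\ell}{(q-1)^{\ell-1}}\,\mu\psi^2\le2^\ell q\,\mu\psi^2.
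\end{align}
This proves (b).\hfill\qed

\subsection{Proof of Lemma \ref{lem:slot}: Gaussian model}
Fix a smooth even function $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Define real kernels $\kappa_0,\dots,\kappa_m$ by their Fourier transforms,
\begin{align}
\hat\kappa_i(t)=e^{-4^{-i}t^2/2}\cdot\begin{cases}1-\chi(t),&i=0,\\ \chi(t/2)-\chi(t),&0<i<m,\\ \chi(t/2),&i=m.\end{cases}
\end{align}
These are Schwartz functions, with bounds uniform in $i$ and $m$. For $i<m$, $\hat\kappa_i$ vanishes on $[-1,1]$. Since $\sum_i\hat\kappa_i(2^it)=e^{-t^2/2}$, the noise density is $\sum_i2^{-i}\kappa_i(2^{-i}\,\cdot)$. Therefore
\begin{align}
\mathsf{P}_x\psi=\sum_{i=0}^m\Psi_i(2^{-i}x),\qquad\Psi_i(u)\triangleq\E_G\int\kappa_i(y-G\cdot u)\,\psi(2^iy,G)\,dy.
\end{align}

For a level-$i$ cell $\Gamma$, the set $2^{-i}\Gamma$ is a unit cube. Let $(b_r)$ be an orthonormal basis of the real Sobolev space of order $\ell$ on this cube, and put $\lambda_{\Gamma,r}\psi=\langle\Psi_i,b_r\rangle$. By the Sobolev embedding theorem, point evaluations on this space are uniformly bounded. Hence $\Psi_i(u)=\sum_rb_r(u)\,\lambda_{\Gamma,r}\psi$ with $\sum_rb_r(u)^2\le C_0$, which proves (a).

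For a level-$i'$ cell $\Gamma'$ with lower corner $x_0$, let $\mu_{\Gamma'}$ be the law of $(G\cdot x_0+2^{i'}Z',G)$, where $Z'$ is an independent standard Cauchy variable. Once (b) is proved, the Riesz representation theorem shows that each $\lambda_{\Gamma,r}$ is a signed measure with a density in $L^2(\mu_\Gamma)$.

To prove (b), translate $y$ so that $x_0=0$. Put $s=2^{i'-i}$ and $\omega(y)=s/(\pi(s^2+y^2))$. Then $\mu_{\Gamma'}\psi^2=\E_G\int\psi(2^iy,G)^2\omega(y)\,dy$, and the left side of (b) is the squared Sobolev norm of $\Psi_i$ on $[0,s]^\ell$. Each partial derivative of $\Psi_i$ of order at most $\ell$ has the form
\begin{align}
\Psi(u)=\E_G\int\kappa(y-G\cdot u)\,\phi(y,G)\,dy,
\end{align}
where $\kappa$ is a derivative of $\kappa_i$ of order at most $\ell$, and $|\phi(y,g)|\le c^\ell|\psi(2^iy,g)|$. So it suffices to show that
\begin{align}\label{eq:goal}
\int_{[0,s]^\ell}\Psi(u)^2\,du\le C_0\,s\,\E_G\int\phi(y,G)^2\omega(y)\,dy.
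\end{align}
We split $\phi$ into two parts and prove \eqref{eq:goal} for each.

\emph{The part supported on $|y|>2c\ell s$.} Here $|y-G\cdot u|\ge|y|/2$ for $u\in[0,s]^\ell$, so $|\kappa(y-G\cdot u)|\le C_0|y|^{-\ell-2}$. Also $1/\omega(y)\le2\pi y^2/s$. Cauchy--Schwarz gives $\Psi(u)^2\le C_0s^{-\ell}\,\E_G\int\phi^2\omega\,dy$. Integrating over $u$ gives \eqref{eq:goal}.

\emph{The part supported on $|y|\le2c\ell s$.} Here $\omega\ge1/(C_0s)$, so it is enough to bound the left side of \eqref{eq:goal} by $C_0\,\E_G\int\phi^2\,dy$. If $i=m$, then $s=1$ and this is Cauchy--Schwarz.

If $i<m$, let $f\le f_{\max}^\ell$ be the joint density of $G$, and let $\hat\phi(t,g)$ be the Fourier transform of $\phi$ in $y$. The substitution $\xi=tg$ shows that $\Psi$ is, up to a constant, the inverse Fourier transform of
\begin{align}
\Theta(\xi)=\int_{|t|\ge1}|t|^{-\ell}f(\xi/t)\,\hat\kappa(-t)\,\hat\phi(t,\xi/t)\,dt.
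\end{align}
By Cauchy--Schwarz,
\begin{align}
|\Theta(\xi)|^2\le f_{\max}^\ell\|\hat\kappa\|_2^2\int|t|^{-\ell}f(\xi/t)\,|\hat\phi(t,\xi/t)|^2\,dt.
\end{align}
Integrate over $\xi$, undo the substitution, and apply Plancherel's theorem on both sides. This gives $\int_{\mathbb{R}^\ell}\Psi^2\,du\le C_0\,\E_G\int\phi^2\,dy$.\hfill\qed

\subsection{From one channel use to a block}
\begin{lemma}\label{lem:block}
Consider an EA scheme of length $n$. Suppose that with probability at least $1/2$, all messages are decoded correctly and, in the Gaussian model, the input energy is at most $4nP$. Then there exist
\begin{itemize}
\item reals $a_U\ge0$ with $\sum_Ua_U=nm\beta$, and a finite set $\cV$ of tuples $v=(v_e)_{e\in E}$,
\item operators $\rho_{w,v}\ge0$ with $\sum_{v\in\cV}\rho_{w,v}\le\sigma/|\cM|$ for every $w$, and
\item Hermitian operators $L^k(w_k,v_{E_k},r_k)$ on $\cH_k$, with $r_k$ ranging over a countable set,
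\end{itemize}
with the following two properties. First, with $\Delta=C_0\log(m+1)$,
\begin{align}\label{eq:mass}
\sum_{w,v,r}Q_{\rho_{w,v}}\Big(\bigotimes_kL^k(w_k,v_{E_k},r_k)\Big)\ge2^{-n\Delta}.
\end{align}
Second, for all $k$, all $\cA\subseteq\cU_k$ and every value $u$ of $v_{E_k^{\cA}}$,
\begin{align}\label{eq:list}
\sum_{v_{E_k}\text{ extending }u}\ \sum_{w_k,r_k}L^k(w_k,v_{E_k},r_k)^2\le2^{a(\cA)}I.
\end{align}
\end{lemma}

\begin{proof}
Call an input \emph{admissible} if it meets the energy bound; in the $\F_q$ model every input is admissible. Let $T^k_{w_k}(x)$ be the expectation of $\Pi^k_{w_k}(\bar Y_k)$ given the input $x$, and let $T_w(x)=\bigotimes_kT^k_{w_k}(x)$. The observations of different receivers are independent given $x$. So the hypothesis says that $\sum\tr\rho_{w,x}T_w(x)\ge1/2$, summed over $w$ and admissible $x$. By \eqref{eq:Qcs} and Cauchy--Schwarz,
\begin{align}\label{eq:quarter}
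\sum_w\sum_{x\text{ admissible}}Q_{\rho_{w,x}}(T_w(x))\ge\frac14.
\end{align}

\emph{Profiles.} A \emph{profile} consists of a level $i_{k\tau}\in\{0,\dots,m\}$ for each $k\in[K]$ and $\tau\in[n]$, together with a level-$m$ cell $\Omega$ of $\cX^{Bn}$ that contains an admissible input. In the Gaussian model $2^m\ge\sqrt P$, so the integer vector that indexes $\Omega$ has $\ell_1$ norm at most $3Bn$. Hence there are at most $2^{5Bn}(m+1)^{Kn}$ profiles.

Fix a profile. A \emph{layer} is a pair $(\tau,i)$ with $\tau\in[n]$ and $0\le i<m$. Its type is $\{k:i_{k\tau}\le i\}$. Let $a_U$ be $\beta$ times the number of layers of type $U$. For $x\in\Omega$, let $v_{(j,U)}(x)$ list the level-$i$ cell of $x_j^{(\tau)}$ for every layer $(\tau,i)$ of type $U$. Let $\cV=\{v(x):x\in\Omega\}$, and let $\rho_{w,v}$ be the sum of $\rho_{w,x}$ over $x\in\Omega$ with $v(x)=v$. The bound on $\sum_v\rho_{w,v}$ follows from \eqref{eq:ns}.

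Within $\Omega$, knowing $v_{E_k}(x)$ is equivalent to knowing, for every $\tau$, the level-$i_{k\tau}$ cell $\Gamma_\tau$ that contains $(x_j^{(\tau)})_{j\in\cN_k}$. For $r_k=(r_{k1},\dots,r_{kn})$ we may therefore define
\begin{align}
L^k(w_k,v_{E_k},r_k)=\int\Pi^k_{w_k}\,d\big(\lambda_{\Gamma_1,r_{k1}}\otimes\dots\otimes\lambda_{\Gamma_n,r_{kn}}\big).
\end{align}

\emph{Every profile satisfies \eqref{eq:list}.} For each $\tau$, let $i'_\tau$ be the least $i\ge i_{k\tau}$ such that either $i=m$ or the type of $(\tau,i)$ is not in $\cA$. Then $u$ and $\Omega$ determine the level-$i'_\tau$ cell $\Gamma'_\tau$ that contains $\Gamma_\tau$. The layers $(\tau,i)$ with $i_{k\tau}\le i<i'_\tau$ all have types in $\cA$, so $\beta\sum_\tau(i'_\tau-i_{k\tau})\le a(\cA)$.

Lemma \ref{lem:slot}(b) bounds the norm of a linear map from $L^2(\mu_{\Gamma'_\tau})$ to a space of square-summable sequences. Operator norms multiply under tensor products of Hilbert spaces. Apply the tensor product of these $n$ maps to each coordinate of the function $\bar y\mapsto\Pi^k_{w_k}(\bar y)\varphi$, where $\varphi\in\cH_k$. This gives
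\begin{align}
\sum_{v_{E_k}\text{ extending }u}\ \sum_{r_k}\|L^k(w_k,v_{E_k},r_k)\varphi\|^2\le2^{a(\cA)}\int\|\Pi^k_{w_k}\varphi\|^2\,d\Big(\bigotimes_\tau\mu_{\Gamma'_\tau}\Big).
\end{align}
Summing over $w_k$ and using $\sum_{w_k}(\Pi^k_{w_k})^2\le I$ yields \eqref{eq:list}.

\emph{Some profile satisfies \eqref{eq:mass}.} By Lemma \ref{lem:slot}(b) with $i=i'$, each series $\sum_r\theta_{\Gamma,r}(x)\lambda_{\Gamma,r}$ converges in $L^2(\mu_\Gamma)$, hence in total variation. So we may multiply out the expansions of Lemma \ref{lem:slot}(a) over all $k$ and $\tau$. For admissible $x$, this writes $T_w(x)$ as a linear combination of the operators $\bigotimes_kL^k(w_k,v_{E_k}(x),r_k)$, over all $r$ and all profiles with $x\in\Omega$. The squared coefficients sum to at most $(C_0(m+1))^{Kn}$.

By Cauchy--Schwarz, $Q_{\rho_{w,x}}(T_w(x))$ is at most this factor times the sum of $Q_{\rho_{w,x}}$ over those operators. Insert this in \eqref{eq:quarter} and keep the profile with the largest contribution. Finally, use \eqref{eq:Qwy} to merge the inputs $x$ that have the same $v(x)$. The result is \eqref{eq:mass}.
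\end{proof}

\section{Proof of Theorems \ref{thm:sum} and \ref{thm:region}: Converse}\label{app:converse}
In any sequence of schemes with vanishing error, all messages are eventually decoded correctly with probability at least $3/4$. By Markov's inequality, the energy bound also holds with probability at least $3/4$. So Lemma \ref{lem:block} applies, and we use its notation. Note that $\Delta=O(1)$ in the $\F_q$ model and $\Delta=O(\log\log P)$ in the Gaussian model.

\subsection{From local states to an almost entropic function}
Given a state $\sigma_k$ on each $\cH_k$, define
\begin{align}\label{eq:f}
f_k(v_{E_k})=\sum_{w_k,r_k}\tr\sigma_kL^k(w_k,v_{E_k},r_k)^2.
\end{align}
Taking $\cA=\emptyset$ in \eqref{eq:list} shows that $0\le f_k\le1$.

\begin{lemma}\label{lem:clean}
Let $V$ be a random element of $\cV$ for which every $e_k\triangleq-\E\log f_k(V_{E_k})$ is finite. Then there is an almost entropic $h$ on $E$ such that, for all $k$, $\cA\subseteq\cU_k$ and $T\subseteq[K]$,
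\begin{align}
h(E_k\mid E_k^{\cA})\le a(\cA),\qquad h(E_T)\ge\min_{S\supseteq T}\big[H(V_{E_S})-e(S)\big].
\end{align}
\end{lemma}
\begin{proof}
By \eqref{eq:list}, $2^{-a(\cA)}f_k$ sums to at most one over the values of $v_{E_k}$ that extend a given $v_{E_k^{\cA}}$. Gibbs' inequality gives
\begin{align}\label{eq:sw}
H(V_{E_k}\mid V_{E_k^{\cA}})\le a(\cA)+e_k.
\end{align}
To remove the terms $e_k$, define
\begin{align}
g(F)=\min_{S\subseteq[K]}\big[H(V_{F\cup E_S})-e(S)\big],\qquad h(F)=g(F)-g(\emptyset).
\end{align}
Extending a function $h_0$ as in Fact 2, with parameters $E_k$ and $e_k\ge0$, and then conditioning on the new element produces $F\mapsto\min\{h_0(F),\,h_0(F\cup E_k)-e_k\}$ plus a constant. Doing this for $k=1,\dots,K$ turns the entropy function of $V$ into $h$. So $h$ is almost entropic. Since $g(\emptyset)\le0$ and $e_k\ge0$, the stated lower bound on $h(E_T)$ holds.

Let $S$ attain the minimum in $g(E_k^{\cA})$. If $k\in S$, the same $S$ shows that $g(E_k)\le g(E_k^{\cA})$. If $k\notin S$, the set $S\cup\{k\}$ shows that
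\begin{align}
g(E_k)\le g(E_k^{\cA})+H(V_{E_k}\mid V_{E_k^{\cA}\cup E_S})-e_k\le g(E_k^{\cA})+a(\cA),
\end{align}
where the last step is \eqref{eq:sw}.
\end{proof}
After division by $nm\beta$, the pair $(a,h)$ satisfies \eqref{eq:dec}. It remains to choose the states $\sigma_k$ and the random variable $V$.

\subsection{Bipartite entanglement: Proof of Theorem \ref{thm:region}}
A state shared by two receivers may be replaced by the product of its marginals. This changes neither the input distribution nor any individual error probability. Next, fix a value of the shared randomness for which the hypothesis of Lemma \ref{lem:block} holds. Now $\sigma=\bigotimes_k\sigma_k$, and we use these $\sigma_k$ in \eqref{eq:f}. Define
\begin{align}
\Pr(V=v)=\frac1Z\sum_{w,r}\tr\Big(\rho_{w,v}\bigotimes_kL^k(w_k,v_{E_k},r_k)^2\Big).
\end{align}
By \eqref{eq:Qcs} and \eqref{eq:mass}, the normalizing constant satisfies $Z\ge2^{-n\Delta}$.

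Fix $S\subseteq[K]$. For $k\notin S$, use $\sum_{r_k}L^k(w_k,v_{E_k},r_k)^2\le I$. The remaining operators depend only on $w_S$, $v_{E_S}$ and $r_S$. Summing $\rho_{w,v}$ over the other coordinates of $w$ and $v$ gives at most $\sigma/\prod_{k\in S}|\cM_k|$. Hence
\begin{align}
\Pr(V_{E_S}=v_{E_S})\le2^{n\Delta}\prod_{k\in S}\frac{f_k(v_{E_k})}{|\cM_k|}.
\end{align}
So each $e_k$ is finite and, with $R_k=\frac1n\log|\cM_k|$, we have $H(V_{E_S})-e(S)\ge n(R(S)-\Delta)$.

Lemma \ref{lem:clean} now gives $h(E_T)\ge n(R(T)-\Delta)^+\ge n\sum_{k\in T}(R_k-\Delta)^+$ for every $T$. Therefore
\begin{align}
\left(\frac{(R_k-\Delta)^+}{m\beta}\right)_{k\in[K]}\in\cD^*({\bf M}).
\end{align}
Since $\Delta=o(\Lambda)$, $m\beta/\Lambda\to1$ and $\cD^*({\bf M})$ is closed, we get $\cD^{\bip}\subseteq\cD^*({\bf M})$. Together with Appendix \ref{app:ach}, this proves Theorem \ref{thm:region}.\hfill\qed

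\subsection{Arbitrary entanglement: Proof of Theorem \ref{thm:sum}}
Now let $\sigma$ be arbitrary. Since $\rho_{w,v}\le\sigma/|\cM|$, monotonicity of $Q$ and \eqref{eq:mass} give
\begin{align}
|\cM|\,2^{-n\Delta}\le\sum_{w,v,r}Q_\sigma\Big(\bigotimes_kL^k(w_k,v_{E_k},r_k)\Big).
\end{align}
Apply Lemma \ref{lem:product} to the right side, and use the resulting pure states $\sigma_k=|\varphi_k\rangle\langle\varphi_k|$ in \eqref{eq:f}. We obtain
\begin{align}
|\cM|\,2^{-n\Delta}\le Z\triangleq\sum_{v\in\cV}\prod_kf_k(v_{E_k}).
\end{align}
Let $\Pr(V=v)=Z^{-1}\prod_kf_k(v_{E_k})$. Then $H(V)-e([K])=\log Z$, so Lemma \ref{lem:clean} gives $h(E)\ge\log|\cM|-n\Delta$.

By submodularity, the numbers $d_k=h(E_k\mid E_{[k-1]})/(nm\beta)$ satisfy \eqref{eq:rate} for the normalized $h$. They therefore form a point of $\cD^*({\bf M})$, and their sum is $h(E)/(nm\beta)$. By Theorem \ref{thm:region} this sum is at most $d_\Sigma$. Hence
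\begin{align}
C_\Sigma^{\EA}\le(\Lambda+1)\,d_\Sigma+\Delta.
\end{align}
Appendix \ref{app:ach} gives $C_\Sigma\ge\Lambda'd_\Sigma$ with $\Lambda'=\Lambda-O(1)$, and Theorem \ref{thm:sum} follows.\hfill\qed

\section{Proof of Theorem \ref{thm:undec}}\label{app:undec}
Deleting loops and adding parallel elements do not affect whether a matroid is almost entropic, and the case of rank zero is trivial. So assume that the matroid has ground set $[N]$, rank function $\rk$ and no loops, and that every element is parallel to another one. Fix a basis $J$.

\subsection{The network}
The antennas are divided into $N$ groups, and group $i$ contains a distinguished antenna $t_i$. There are three kinds of receivers.
\begin{itemize}
\item Rx-$0$ hears the antennas $t_j$, $j\in J$.
\item For each $i$ and each $A\subseteq[N]\setminus\{i\}$ with $\rk(A\cup\{i\})=\rk(A)$, group $i$ has two \emph{checkers} labeled $(i,A)$. Each hears the antennas $t_j$, $j\in A\cup\{i\}$, and one further antenna of group $i$ introduced for it.
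\item Each group has four \emph{guards}. Each hears one antenna of its own group introduced for it, and all antennas of all the other groups.
\end{itemize}
The tuple $d$ assigns $|J|/N$ to Rx-$0$ and $1/N$ to every other receiver.

Suppose $\rk$ is almost entropic. For each $i$, give weight $1/N$ to the type $U_i$ that consists of Rx-$0$, all checkers, and the guards of group $i$. Let the elements $(t_i,U_i)$ realize $\rk/N$. For each other antenna $j$ of group $i$, let $(j,U_i)$ be independent of everything else, with value $1/N$. Let all remaining elements be constant.

Each receiver then hears at most $1/N$ in each type, except that a checker $(i,A)$ hears two elements in type $U_i$. One of the two is $(t_i,U_i)$, which is determined by the elements $(t_j,U_j)$, $j\in A$. So \eqref{eq:dec} holds. Condition \eqref{eq:rate} holds by independence. Hence $d\in\cD$.

\subsection{The converse}
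Suppose $(d,\alpha,h)$ satisfies Definition \ref{def:region}. By \eqref{eq:dec}, the elements of $E_k$ whose types have weight zero are determined by the rest of $E_k$. Replacing them by constants preserves \eqref{eq:dec} and \eqref{eq:rate}. From now on we consider only types of positive weight.

\emph{Step 1: The guards fix the schedule.} Apply \eqref{eq:order} to the set $S$ of guards in uniformly random order. Here $d(S)=4$. If the guards in $U$ all belong to one group, then $\new(U,\pi)$ is their number.

If they belong to several groups, then every antenna is covered as soon as guards of two groups have appeared. Each of the other guards in the first guard's group precedes all guards of other groups with probability at most $1/2$. Thus $\E\new(U,\pi)\le2+3/2<4$.

It follows that every type contains all four guards of exactly one group $i$, and no other guards. We say that such a type is in \emph{mode} $i$. For a guard $k$ of group $i$, we have $1/N\le h(E_k)\le\alpha(\text{mode }i)$. Hence every mode has weight $1/N$, and $h(E_k)=1/N$ for every guard.

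Since $h(E_S)\ge4$, the sets $E_k$ of the guards are independent under $h$. If $U$ is in mode $i$ and antenna $j$ is outside group $i$, then $(j,U)$ belongs to two of these sets. So $h(\{(j,U)\})=0$, and we disregard such elements. Bound \eqref{eq:order} remains valid if, in mode $i$, only the antennas of group $i$ count when deciding which receivers are new.

\emph{Step 2: Each checker listens throughout its own mode.} Let $S$ now consist of Rx-$0$ and all checkers. Let $n_i\ge2$ be the number of checkers in group $i$, so that $d(S)=(|J|+\sum_in_i)/N$. Order $S$ as follows: first Rx-$0$, then one \emph{early} checker labeled $(i,J)$ for each $i\notin J$, and then the rest in any order.

In a type of mode $i$, the new receivers are checkers of group $i$ and at most one other receiver, namely the first to hear $t_i$. So $\new\le n_i+1$ for $i\in J$. For $i\notin J$, the early checker $(i,J)$ is either absent from the type or is the first to hear $t_i$, so $\new\le n_i$.

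These bounds add up to $d(S)$. Hence all of them, and all the chain-rule terms in the proof of \eqref{eq:order}, hold with equality. Every type of mode $i$ therefore contains all checkers of group $i$, except possibly the early one. Exchanging the two checkers labeled $(i,J)$ removes this exception. Moreover, for every label, one checker $k$ with that label can be placed last. Equality in its chain-rule term gives
\begin{align}\label{eq:last}
h(E_k\mid E_{S\setminus\{k\}})\ge1/N.
\end{align}

\emph{Step 3: Recovering the matroid.} Let $F_i$ be the set of elements $(t_i,U)$ with $U$ in mode $i$, and let $F_A=\bigcup_{i\in A}F_i$. By Step 2, $F_i\subseteq E_l$ for every checker $l$ of group $i$.

Let $k$ be a checker labeled $(i,A)$ that satisfies \eqref{eq:last}. Every group has at least two checkers, so $F_{[N]}\subseteq E_{S\setminus\{k\}}$ and $h(E_k\mid F_{[N]})\ge1/N$. On the other hand, \eqref{eq:dec} applied to the types of mode $i$ gives $h(E_k\mid F_A)\le1/N$. Since $F_i\subseteq E_k$,
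\begin{align}\label{eq:fd}
h(F_i\mid F_A)=h(E_k\mid F_A)-h(E_k\mid F_{A\cup\{i\}})\le0.
\end{align}

Take $A=\{j\}$ with $j$ parallel to $i$. Applied to the types of modes $i$ and $j$ that contain $k$, \eqref{eq:dec} gives $h(E_k)\le2/N$. Hence $h(F_i)=h(E_k)-h(E_k\mid F_i)\le1/N$. Finally, the demand of Rx-$0$ gives $h(F_J)\ge|J|/N$.

By \eqref{eq:fd}, every basis $J'$ has $h(F_{J'})=h(F_{[N]})\ge|J'|/N$. Together with $h(F_i)\le1/N$, this forces $h(F_A)=|A|/N$ for every independent set $A$. Using \eqref{eq:fd} once more, $h(F_A)=\rk(A)/N$ for all $A$. Thus $\rk$ is almost entropic.\hfill\qed

\end{document}
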